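# Optimal rates for pricing American options in case of errors in the calibration data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pricing of American options in a model fitted to erroneous European option prices is studied. The discounted price process is an arbitrary continuous strong Markov martingale. For a class of convex payoffs including puts and calls, an error $\epsilon$ in the European prices is shown to change the American price by at most a constant times $\sqrt\epsilon$, whatever the number of exercise dates. For the put with strike $K$ the bound is $2\sqrt{K\epsilon}$, and this order is attained arbitrarily close to the Black–Scholes model. The results are applied to estimation from $n$ noisy quotes with additional errors of size $\Delta$ in strikes and prices. For call surfaces whose deviation from Black–Scholes has bounded derivatives of the orders occurring in Dupire's formula, the minimax rate for the American put is $n^{-1/7+o(1)}+\sqrt\Delta$. A least squares plug-in estimate achieves it, although the volatility cannot be estimated uniformly consistently.

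*AMS classification:* Primary 60G40, 62G08; secondary 62C20, 91G20.

*Key words and phrases:* American option, calibration, errors in variables, least squares estimates, local volatility, minimax rate of convergence.

## 1 Introduction

Let $X=(X_t)_{0\le t\le T}$ be the discounted price of an asset under the pricing measure. An option which pays the discounted amount $f_t(X_t)$ when exercised at a date $t\in\mathcal T\subseteq[0,T]$ has the price
$$V=\sup_\tau\mathbf E f_\tau(X_\tau),\tag{1}$$
where $\tau$ ranges over the stopping times with values in $\mathcal T$. The law of $X$ is unknown. The market supplies finitely many inaccurate values of the call surface
$$C(t,k)=\mathbf E(X_t-k)^+ .$$
One fits a model $\bar X$ to these values and reports the corresponding price $\bar V$. We want to know how large $|\bar V-V|$ can be.

Fromkorth and Kohler (2009) analyzed least squares regression from data with small but otherwise arbitrary errors, and used this to study the effect of a wrong model on (1). For the Black–Scholes model and a fixed finite set $\mathcal T$, they proved that regression-based Monte Carlo prices are consistent if the estimated volatility converges quickly enough. Results for more general diffusions also compare prices by comparing volatilities (see, e.g., Hobson (1998), Ekström (2004) and Achdou (2005)).

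In a nonparametric model an accurate volatility is hard to obtain. For $dX_t=\sigma(t,X_t)X_t\,dW_t$ the formula of Dupire (1994) reads
$$\sigma^2(t,k)=\frac{2\,\partial_tC(t,k)}{k^2\,\partial_k^2C(t,k)},\tag{2}$$
so arbitrarily small errors in $C$ can cause large errors in $\sigma$. The usual remedy is to assume smoothness and to regularize (see, e.g., Egger and Engl (2005)). Without any smoothness, Lowther (2008) showed that $C$ determines a continuous strong Markov martingale, and that its finite-dimensional distributions depend continuously on $C$. That theorem gives no rate and does not treat (1), which involves conditional distributions at a continuum of dates. For general martingales, $C$ does not even determine $V$ (Hobson and Neuberger (2017)).

In this paper we bound the pricing error directly by the calibration error. For an American put with strike $K$ and any two nonnegative continuous strong Markov martingales with the same initial value,
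$$|V-\bar V|\le2\sqrt{K\,\|C-\bar C\|_\infty},$$
and the square root cannot be improved. As a consequence, least squares calibration without regularization gives consistent prices in every such model. We then determine the minimax exponent for estimating $V$ from noisy quotes with additional errors in the variables.

The idea behind the upper bound is to compare the value functions of both models with a third function, which is penalized by its Dirichlet integral. With suitable weights, neither a conditional expectation nor a maximum with a convex payoff increases the resulting quantity. Hence errors do not accumulate in the backward recursion. The lower bounds use small, fast waves travelling through the call surface. A wave of height $\delta^2$ moves the American price by order $\delta$, and the effect is not a polynomial in the amplitude.

### 1.1 Notation

We write $x\wedge y$ and $x\vee y$ for minimum and maximum, and $\|\cdot\|_\infty$ for the supremum norm. The letter $c$ denotes positive constants which may change from line to line.

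Fix $T,x_0>0$. A *model* is a nonnegative martingale $X$ on $[0,T]$ with continuous paths and $X_0=x_0$, which is strong Markov in its natural filtration. This means that for each $t$ there is a kernel $\Pi_t(s,x,\cdot)$, measurable in $(s,x)$, with
$$\mathbf P\{X_t\in\cdot\mid\mathcal F_\tau\}=\Pi_t(\tau,X_\tau,\cdot)$$
for all stopping times $\tau\le t$. A volatility function need not exist. Quantities belonging to a second model $\bar X$ carry a bar.

An *option of type $(B,L)$* consists of a nonempty closed set $\mathcal T\subseteq[0,T]$ and a payoff which is continuous on $\mathcal T\times[0,\infty)$ and has the form
$$f_t(x)=\sup\{\alpha+\beta x:(\alpha,\beta)\in\mathcal G_t\}.$$
Here all the nonempty sets $\mathcal G_t$ lie in one rectangle $[\alpha_0,\alpha_0+B]\times[\beta_0,\beta_0+L]$. The *American put* has $\mathcal T=[0,T]$ and $f_t(x)=(Ke^{-rt}-x)^+$ with $r\ge0$. It is of type $(K,1)$, and so is the call on a stock with a nonnegative dividend yield.

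### 1.2 Outline

Section 2 states the error bound and its sharpness. Section 3 treats estimation from noisy quotes. Section 4 contains the proofs of the theorems.

## 2 Main results

**Theorem 1.** *Let $X$ and $\bar X$ be any two models, and set*
$$e=\sup_\tau\mathbf E(\bar C-C)^+(\tau,X_\tau),\qquad\bar e=\sup_\tau\mathbf E(C-\bar C)^+(\tau,\bar X_\tau),$$
*with suprema over all $[0,T]$-valued stopping times of the respective model. Then every option of type $(B,L)$ satisfies*
$$|V-\bar V|\le\sqrt{2BL\,(e+\bar e)}\le2\sqrt{BL\,\|C-\bar C\|_\infty}.$$

**Remark 1.** The constant does not depend on the models, the maturity or the exercise dates. The first inequality shows in addition that calibration errors count only to the extent that the processes visit the places where they occur.

The order of the bound is exact for the standard contract.

**Theorem 2.** *Consider the American put with $r>0$ and $x_0\ge K>0$, and let $X$ be the Black–Scholes model with volatility $\sigma>0$. For every $\lambda>0$ there is $c>0$ with the following property. For all small $\epsilon>0$ there is a model $d\bar X_t=\bar\sigma(t,\bar X_t)\bar X_t\,dW_t$ with smooth $\bar\sigma$ such that*
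$$\|\bar\sigma-\sigma\|_\infty\le\lambda,\qquad\|\bar C-C\|_\infty\le\epsilon,\qquad\bar V-V\ge c\sqrt\epsilon .$$

Next we apply Theorem 1 to least squares calibration over the class of all models.

**Corollary 1.** *Let $X$ be any model. Let $(t_i,k_i,Y_i)$ be i.i.d. with $\mathbf EY_1^2<\infty$ and $\mathbf E\{Y_1\mid t_1,k_1\}=C(t_1,k_1)$, where $(t_1,k_1)$ has a positive density on $[0,T]\times[0,\infty)$. Suppose that arbitrary data $(\bar t_{i,n},\bar k_{i,n},\bar Y_{i,n})\in[0,T]\times[0,\infty)\times\mathbb R$ are given with*
$$\frac1n\sum_{i=1}^n\left(|\bar t_{i,n}-t_i|^2+|\bar k_{i,n}-k_i|^2+|\bar Y_{i,n}-Y_i|^2\right)\to0\quad a.s.$$
*Choose a model whose surface $\bar C_n$ minimizes $\frac1n\sum_i|\bar C(\bar t_{i,n},\bar k_{i,n})-\bar Y_{i,n}|^2$ over all models, up to $1/n$. Then almost surely $\bar V_n\to V$ for every option of type $(B,L)$ with $\max\mathcal T<T$.*

**Proof.** Almost surely the empirical law of the $(t_i,k_i,Y_i)$ converges weakly, together with the second moment of the last coordinate. The same then holds for the perturbed data.

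Call surfaces take values in $[0,x_0]$, increase in $t$ and are 1-Lipschitz in $k$. By Helly's theorem, every subsequence of $(\bar C_n)$ has a further subsequence with a pointwise limit $C_\infty$. Along it, $\bar C_n(s_n,x_n)\to C_\infty(t,k)$ whenever $(s_n,x_n)\to(t,k)$ and $t$ lies outside a countable set. So the empirical risk of $\bar C_n$ tends to $\mathbf E|C_\infty(t_1,k_1)-Y_1|^2$, which is therefore at most $\mathbf E|C(t_1,k_1)-Y_1|^2$.

Since $C$ is the regression function, $C_\infty=C$ almost everywhere, and hence everywhere on $[0,T)\times[0,\infty)$. The surfaces are monotone in each variable, and $C$ is continuous and vanishes as $k\to\infty$. Thus the convergence is uniform on $[0,\max\mathcal T]\times[0,\infty)$. Apply Theorem 1 on this time interval. □

## 3 Application in estimation from noisy quotes

Fix $R,\Lambda>0$ and a reference model with call surface $C_0$. Let $\mathcal M$ be the class of all models for which $D=C-C_0$ has the following properties:

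- $D$ is $\Lambda$-Lipschitz in $t$;
- $\partial_kD$ exists and is $\Lambda$-Lipschitz in $k$;
- $D(t,k)=0$ for $k\ge R$.

The first two conditions bound the derivatives which occur in (2). The last one concerns strikes for which there will be no quotes.

Let $(t_i,k_i)$, $i=1,\dots,n$, be independent and uniform on $[0,T]\times[0,R]$. Let $Y_i=C(t_i,k_i)+N_i$, where the $N_i$ are independent standard normal variables, independent of the design. We observe only $(t_i,\bar k_i,\bar Y_i)$, where $\bar k_i\in[0,R]$ and
$$|\bar k_i-k_i|+|\bar Y_i-Y_i|\le\Delta_n\qquad(i=1,\dots,n)$$
for a given sequence $\Delta_n\to0$. As in Fromkorth and Kohler (2009), we require that $(\bar k_i)_i$ and $(Y_i)_i$ be independent given the design. We call all such errors *admissible*.

To define the estimate, set
$$h_n=(\log n/n)^{1/7}+\sqrt{\Delta_n}.$$
Divide $[0,T]$ into $\lceil h_n^{-2}\rceil$ and $[0,R]$ into $\lceil h_n^{-1}\rceil$ equal intervals. In each resulting cell, fit an affine function of the strike to the values $\bar Y_i-C_0(t_i,\bar k_i)$ by least squares. Let $C_n$ be $C_0$ plus this fit, with $C_n=C_0$ for $k>R$. Choose a model whose surface minimizes the supremum distance to $C_n$ up to $h_n^2$. The choice can be made measurably, because the set of call surfaces is separable. Let $\hat V_n$ be the price (1) in this model.

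**Theorem 3.** *In both parts, the supremum is over all models in $\mathcal M$ and all admissible errors.*

**(a)** *There is $c>0$ such that*
$$\sup\mathbf P\left\{|\hat V_n-V|>c\sqrt{BL}\left(\Big(\frac{\log n}n\Big)^{1/7}+\sqrt{\Delta_n}\right)\text{ for some option of type }(B,L)\right\}\to0 .$$

**(b)** *Let the reference model be Black–Scholes, and consider the American put with $r>0$, $x_0\ge K>0$ and $R>K$. For every $\eta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{V_n}\ \sup\mathbf P\left\{|V_n-V|\ge c\left(n^{-1/7-\eta}+\sqrt{\Delta_n}\right)\right\}\ge\frac12,$$
*where the infimum is over all estimates. This remains true if only smooth volatilities within a prescribed distance $\lambda>0$ of the reference volatility are allowed.*

**Remark 2.** The proof of (a) estimates all European prices with error of order $h_n^2$. So early exercise halves the exponent. Part (b) does not follow from Theorem 2, since the two models constructed there can be told apart as soon as $\sqrt\epsilon\gg n^{-1/4}$ when $\Delta_n=0$. It shows that no bias correction improves the exponent of the plug-in estimate. The exact subpolynomial factor remains open.

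**Remark 3.** The models constructed for Theorem 2 can be taken in $\mathcal M$. In them, $\bar\sigma-\sigma$ oscillates with an amplitude that does not tend to zero as $\epsilon\to0$. Hence no estimate of the volatility is uniformly consistent on $\mathcal M$.

**Remark 4.** Our results concern the exact price in the fitted model. If this price is computed by Monte Carlo, the simulation error has to be added. We do not study the computational cost of the fit.

## 4 Proofs

### 4.1 Preliminaries to the proof of Theorem 1

We take $X$ and $\bar X$ independent, and a star denotes a further independent copy. The first lemma is the path-switching argument of Karlin and McGregor (1959), which Hobson (1998) used for option prices.

**Lemma 1.** *Let $s<t$ and $\tau=\inf\{u\ge s:X_u=X_u^*\}$.*

**(a)** *On $\{\tau\le t\}$, the vectors $(X_s,X_s^*,X_t,X_t^*)$ and $(X_s,X_s^*,X_t^*,X_t)$ have the same distribution.*

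**(b)** *If $\theta$ is bounded and nondecreasing, then $\mathbf E\{\theta(X_s)\mid X_t=x\}$ has a nondecreasing version.*

**Proof.** For a fixed path of one copy, $\tau\wedge t$ is a stopping time of the other. Apply the strong Markov property to each copy in turn. For bounded $g$ and Borel sets $I_1,I_2$ this gives
$$\mathbf E\{g(X_s,X_s^*);\ \tau\le t,\ X_t\in I_1,\ X_t^*\in I_2\}=\mathbf E\{g(X_s,X_s^*)\,\Pi_t(\tau,X_\tau,I_1)\,\Pi_t(\tau,X_\tau^*,I_2);\ \tau\le t\}.$$
Since $X_\tau=X_\tau^*$, this is symmetric in $I_1,I_2$, which proves (a).

For (b), let $I_1$ lie to the left of $I_2$ and consider
$$\mathbf E\{\theta(X_s^*)-\theta(X_s);\ X_t\in I_1,\ X_t^*\in I_2\}.$$
By (a) and symmetry of the copies, $\{\tau\le t\}$ contributes zero. On the remaining event $X_s<X_s^*$. So the expectation is nonnegative for all such $I_1,I_2$, which gives (b). □

The Snell envelope of the bounded continuous process $(\bar C-C)^+(t,X_t)$ is a limit of envelopes over finite sets of dates. By the Markov property it therefore has the form $e_t(X_t)$. It is a supermartingale with $e_0(x_0)=e$. Define $\bar e_t$ in the same way. Fix $\eta>0$ and introduce the weights
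$$u_t=\eta+e_t(X_t)+(C-\bar C)(t,X_t),\qquad\bar u_t=\eta+\bar e_t(\bar X_t)+(\bar C-C)(t,\bar X_t).$$
They are bounded and at least $\eta$. For square integrable functions $Z$ of $X$ and $\bar Z$ of $\bar X$, set
$$Q_t(Z,\bar Z)=\int_0^\infty\big(\mathbf E\{Z;X_t>y\}-\mathbf E\{\bar Z;\bar X_t>y\}\big)^2dy+\mathbf Eu_tZ^2+\mathbf E\bar u_t\bar Z^2 .$$
The integral is the energy behind Pierre's uniqueness proof for the forward equation (see Hirsch et al. (2011), Chapter 6). The form $Q_t$ is continuous on $L_2\times L_2$, because $\int\mathbf E\{Z;X_t>y\}^2dy\le x_0\mathbf EZ^2$.

**Lemma 2.** *Let $s<t$, and let $Z$ and $\bar Z$ be square integrable functions of $X_s$ and $\bar X_s$. Then*
$$Q_t\big(\mathbf E\{Z\mid X_t\},\mathbf E\{\bar Z\mid\bar X_t\}\big)\le Q_s(Z,\bar Z).$$

**Proof.** By continuity and scaling we may assume $|Z|,|\bar Z|\le1$. We have $\int_0^\infty1_{\{x>y\}}1_{\{z>y\}}dy=x\wedge z$ and $C(t,x)=x_0-\mathbf E(X_t\wedge x)$. Expanding the squares therefore gives, for all times and all bounded arguments,
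$$\begin{aligned}Q_t(Z,\bar Z)={}&\mathbf E(Z-\bar Z)^2(X_t\wedge\bar X_t)+\mathbf E(\eta+e_t(X_t))Z^2+\mathbf E(\eta+\bar e_t(\bar X_t))\bar Z^2\\&-\tfrac12\mathbf E(Z-Z^*)^2(X_t\wedge X_t^*)-\tfrac12\mathbf E(\bar Z-\bar Z^*)^2(\bar X_t\wedge\bar X_t^*).\end{aligned}\tag{3}$$

Take a partition $s=s_0<\dots<s_N=t$ and put $Z_j=\mathbf E\{Z\mid X_{s_j}\}$, and likewise $\bar Z_j$. By the Markov property $Z_j=\mathbf E\{Z_{j-1}\mid X_{s_j}\}$, so
$$\sum_j\mathbf E(Z_{j-1}-Z_j)^2\le1.\tag{4}$$
The weights are nonnegative, and the first line of (3) involves only supermartingales. Hence Jensen's inequality and (3) yield
$$Q_{s_j}(Z_j,\bar Z_j)\le Q_{s_j}(Z_{j-1},\bar Z_{j-1})\le Q_{s_{j-1}}(Z_{j-1},\bar Z_{j-1})+r_j+\bar r_j,$$
where
$$r_j=\tfrac12\mathbf E(Z_{j-1}-Z_{j-1}^*)^2\big(X_{s_{j-1}}\wedge X^*_{s_{j-1}}-X_{s_j}\wedge X^*_{s_j}\big)$$
and $\bar r_j$ is analogous. It suffices to show that $\sum_jr_j\to0$ as the mesh tends to zero.

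Let $\tau_j$ be the first meeting time of $X$ and $X^*$ from $s_{j-1}$ on, and let $d_j=|X_{s_j}-X_{s_j}^*|1_{\{\tau_j\le s_j\}}$. Between $s_{j-1}$ and $\tau_j$ the process $|X-X^*|$ is a martingale. Since $2(x\wedge z)=x+z-|x-z|$, we obtain
$$\begin{aligned}r_j=\tfrac14\mathbf E(Z_{j-1}-Z_{j-1}^*)^2d_j&\le\tfrac12\mathbf E(Z_{j-1}-Z_j)^2d_j+\tfrac12\mathbf E(Z_{j-1}^*-Z_j)^2d_j\\&=\mathbf E(Z_{j-1}-Z_j)^2d_j .\end{aligned}$$
In the last step Lemma 1(a) was used to replace $Z_j$ by $Z_j^*$ in the second term. By (4), for every $\lambda>0$,
$$\sum_jr_j\le\lambda+4\sum_j\mathbf E(d_j-\lambda)^+ .$$

The process $S=(|X-X^*|-\lambda)^+$ is a continuous nonnegative submartingale. Let $A$ be its Doob–Meyer compensator, so that $\mathbf EA_T<\infty$. Let $\tau_j'$ be the first time after $\tau_j$ at which $|X-X^*|=\lambda$. Then $(d_j-\lambda)^+=S_{s_j}-S_{\tau_j'\wedge s_j}$, and therefore
$$\sum_j\mathbf E(d_j-\lambda)^+\le\mathbf E\{A_T;\ \tau_j'\le s_j\text{ for some }j\}.$$
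This tends to zero with the mesh, because the paths are uniformly continuous. Finally let $\lambda\to0$. □

We now pass to value functions. Let $\mathcal H_\beta$ be the set of locally absolutely continuous $\varphi:[0,\infty)\to\mathbb R$ with $\varphi'-\beta\in L_2(0,\infty)$. Such a function satisfies
$$|\varphi(x)-\varphi(0)-\beta x|\le\sqrt x\,\|\varphi'-\beta\|_2.\tag{5}$$
For $\varphi\in\mathcal H_\beta$ define
$$\mathcal E(\varphi)=\int_0^\infty(\varphi'-\beta)^2dx-2\beta\varphi(0),$$
$$J_t(v,\bar v,\varphi)=\mathcal E(\varphi)+\mathbf E\frac{(v-\varphi)^2(X_t)}{u_t}+\mathbf E\frac{(\bar v-\varphi)^2(\bar X_t)}{\bar u_t}.$$

**Lemma 3.** *Let $s<t$, $\varphi\in\mathcal H_\beta$ and $J_t(v,\bar v,\varphi)<\infty$. Put $q(X_s)=\mathbf E\{v(X_t)\mid X_s\}$ and $\bar q(\bar X_s)=\mathbf E\{\bar v(\bar X_t)\mid\bar X_s\}$. Then there is $\psi\in\mathcal H_\beta$ with $\psi(0)=\varphi(0)$ and*
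$$J_s(q,\bar q,\psi)\le J_t(v,\bar v,\varphi).$$

**Proof.** Both conditional expectations preserve affine functions. Subtracting $\varphi(0)+\beta x$ from all functions, we may assume $\varphi(0)=\beta=0$. By (5), the Hilbert space $\{\psi\in\mathcal H_0:\psi(0)=0\}$ embeds continuously into $L_2$ of each marginal law. In particular $v,\bar v,q,\bar q$ are square integrable, and $J_s(q,\bar q,\cdot)$ has a minimizer $\psi$ in this space. Put
$$Z=(q-\psi)(X_s)/u_s,\qquad\bar Z=-(\bar q-\psi)(\bar X_s)/\bar u_s .$$
The Euler equation says that $\psi'(y)=\mathbf E\{Z;X_s>y\}-\mathbf E\{\bar Z;\bar X_s>y\}$. Consequently
$$J_s(q,\bar q,\psi)=Q_s(Z,\bar Z)=\mathbf EZq(X_s)-\mathbf E\bar Z\bar q(\bar X_s).$$
With $Z_t=\mathbf E\{Z\mid X_t\}$ and $\bar Z_t=\mathbf E\{\bar Z\mid\bar X_t\}$, the right-hand side equals
$$\mathbf EZ_t(v-\varphi)(X_t)-\mathbf E\bar Z_t(\bar v-\varphi)(\bar X_t)+\int_0^\infty\varphi'(y)\big(\mathbf E\{Z_t;X_t>y\}-\mathbf E\{\bar Z_t;\bar X_t>y\}\big)dy .$$
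By the Cauchy–Schwarz inequality this is at most $\big(Q_t(Z_t,\bar Z_t)J_t(v,\bar v,\varphi)\big)^{1/2}$. Lemma 2 gives $Q_t(Z_t,\bar Z_t)\le Q_s(Z,\bar Z)$, and the assertion follows. □

The next lemma shows that an exercise date costs nothing.

**Lemma 4.** *Let $\varphi\in\mathcal H_\beta$ and $l(x)=\alpha+\beta_1x$, where $\varphi(0),\beta,\alpha,\beta_1\ge0$. Then $\psi=\varphi\vee l$ belongs to $\mathcal H_{\beta\vee\beta_1}$, and $\mathcal E(\psi)\le\mathcal E(\varphi)$.*

**Proof.** If $\beta_1=\beta$, then $|\psi'-\beta|\le|\varphi'-\beta|$ almost everywhere and $\psi(0)\ge\varphi(0)$.

If $\beta_1<\beta$, then $g=(l-\varphi)^+$ has bounded support by (5), and almost everywhere
$$(\psi'-\beta)^2-(\varphi'-\beta)^2\le-2(\beta-\beta_1)g'.$$
The right-hand side has integral $2(\beta-\beta_1)g(0)\le2\beta(\psi(0)-\varphi(0))$.

If $\beta_1>\beta$, then $g=(\varphi-l)^+$ has bounded support, $\psi=l+g$, and almost everywhere
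$$(\psi'-\beta_1)^2-(\varphi'-\beta)^2\le-2(\beta_1-\beta)g'.$$
The right-hand side has integral $2(\beta_1-\beta)g(0)\le2(\beta_1-\beta)\varphi(0)\le2\beta_1\psi(0)-2\beta\varphi(0)$. □

### 4.2 Proof of Theorem 1

Subtracting $\alpha_0+\beta_0x$ from the payoff changes both prices by the same amount. So assume $\mathcal G_t\subseteq[0,B]\times[0,L]$. In particular $f_t\ge0$.

First let $\mathcal T$ and all $\mathcal G_t$ be finite. The prices are obtained from $v=\bar v=0$ at time $T$ by a backward recursion. It takes conditional expectations between the dates, and maxima with the affine functions from $\mathcal G_t$ at each $t\in\mathcal T$.

We carry along a function $\varphi$, starting from $\varphi=0$, for which $J_T=0$. At a conditional expectation we replace $\varphi$ by the function from Lemma 3. At a maximum with $l$ we replace it by $\varphi\vee l$. By Lemmas 3 and 4 and the inequality $|v\vee l-\varphi\vee l|\le|v-\varphi|$, no step increases $J$. Moreover, $(\varphi(0),\beta)$ stays in $[0,B]\times[0,L]$, so $\mathcal E(\varphi)\ge-2BL$.

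At time zero $C=\bar C$, and $J_0\le0$ implies
$$\frac{(V-\varphi(x_0))^2}{\eta+e}+\frac{(\bar V-\varphi(x_0))^2}{\eta+\bar e}\le2BL .$$
Hence $(V-\bar V)^2\le2BL(e+\bar e+2\eta)$. Let $\eta\to0$.

Infinite sets $\mathcal G_t$ are handled by monotone convergence along countable dense subsets. For general $\mathcal T$, divide $[0,T]$ into $2^N$ equal intervals, closed on the right. Round a stopping time up to the largest point of $\mathcal T$ in its interval. This gives stopping times with finitely many values which converge to the original one. By Fatou's lemma, the prices for these finite sets of dates converge to $V$ and $\bar V$. □

### 4.3 Preliminaries to the proofs of Theorems 2 and 3

We use correctors as in periodic homogenization (Bensoussan, Lions and Papanicolaou (1978)). That correctors of size $\delta^2$ can be accompanied by errors of size $\delta$ is known for elliptic equations in non-divergence form (Guo, Tran and Yu (2020)). For $2\pi$-periodic functions of $y$, a prime denotes the derivative and $\langle\cdot\rangle$ the mean.

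**Lemma 5.** *For $(s,\gamma)$ near $(0,0)$ there is a unique periodic $\kappa$ with*
$$\big((1+s\sin y)\kappa\big)'+\gamma\kappa=\gamma-s\cos y,\qquad\langle\kappa\rangle=1.\tag{6}$$
*The function $\Psi(s,\gamma)=s\langle(\sin y-\gamma\cos y)\kappa\rangle$ is analytic and satisfies*
$$\Psi(-s,-\gamma)=\Psi(s,\gamma),\qquad\Psi(0,\gamma)=\partial_s\Psi(0,\gamma)=0,\qquad\partial_s^M\Psi(0,0)<0\quad(M=2,4,\dots).$$

**Proof.** The left-hand side of (6) defines an operator from mean-zero $C^1$ functions to mean-zero continuous functions. It is affine in $(s,\gamma)$ and invertible at $(0,0)$. Applying its inverse to $-2s\cos y$ gives $\kappa-1$, which proves existence, uniqueness and analyticity.

The substitution $y\to-y$ gives the symmetry. For $s=0$ we have $\kappa=1$, which gives the second property. For $\gamma=0$,
$$\kappa=\frac{2\sqrt{1-s^2}}{1+s\sin y}-1,\qquad\Psi(s,0)=2\sqrt{1-s^2}-2 .$$
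All Taylor coefficients of positive even order of this function are negative. □

*The reference model.* Let $C_0$ be the Black–Scholes surface. Put $a(x)=\sigma^2x^2/2$ and $\rho=\partial_x^2C_0$, so that $\partial_tC_0=a\rho$. Let $U(t,x)$ be the discounted value function of the put in this model, and let $V_0=U(0,x_0)$.

We use the following known facts (Jaillet, Lamberton and Lapeyre (1990); Karatzas and Shreve (1998), Section 2.7). The function $U\ge f$ is bounded and continuous, with locally bounded weak derivatives $\partial_tU$ and $\partial_x^2U$ for $t<T$. There is a continuous $b:[0,T)\to(0,K)$ such that $U=Ke^{-rt}-x$ for $x\le b(t)$, while $U$ is smooth with $\partial_tU+a\,\partial_x^2U=0$ for $x>b(t)$. The undiscounted put price is positive before maturity and nonincreasing in time and in the stock price. It follows that $\partial_tU\le-rU<0$, so
$$\Gamma:=\partial_x^2U>0\qquad\text{for }x>b(t).$$

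*The perturbed models.* Fix an open rectangle $\Omega$ with closure in $(0,T)\times(K,R)$. For Theorem 2 any $R>K$ will do. Given an even $M\ge2$, choose first a speed $\nu>0$ and then an amplitude bound $A_0\in(0,1]$ so small that
$$G_*(t,x,A)=\frac{a\Gamma\rho}\gamma\,\Psi\Big(\frac{\gamma A}\rho,\gamma\Big),\qquad\gamma=\frac\nu{a(x)},$$
is defined and satisfies
$$\partial_A^MG_*<0\qquad\text{on }\overline\Omega\times[0,A_0].\tag{7}$$

Let $\delta\to0$ and $\ell=\delta^\omega$ with fixed $\omega\in(0,1)$. We call a family of functions $u$ *slow* if it is supported in a fixed compact subset of $\Omega$ and $|\partial_t^i\partial_x^ju|\le c_{ij}\ell^{-2i-j}$ for all $i,j$, with fixed constants. Let $A^+,A^-$ be slow, with values in $[0,A_0]$ and disjoint supports. Define
$$D=\delta^2(A^+\cos y^++A^-\cos y^-),\qquad y^\pm=\frac x\delta\mp\frac{\nu t}{\delta^2},$$
$$\bar C=C_0+D,\qquad F=\partial_t\bar C,\qquad p=\partial_x^2\bar C .$$
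On the support of $A=A^+$, with $y=y^+$,
$$\partial_tD=\nu A\sin y+\delta^2\partial_tA\cos y,\qquad\partial_x^2D=-A\cos y-2\delta\,\partial_xA\sin y+\delta^2\partial_x^2A\cos y.\tag{8}$$
For $A^-$, replace $\nu$ by $-\nu$.

After decreasing $A_0$, the functions $F$ and $p$ are bounded away from zero on $\Omega$ for small $\delta$. The coefficient $\bar a=F/p$ is smooth and equals $a$ outside a compact subset of $\Omega$. So $d\bar X_t=\sqrt{2\bar a(t,\bar X_t)}\,dW_t$ defines a model. The probability density $p$ solves its forward equation $\partial_tp=\partial_x^2(\bar ap)$ and equals $\rho$ for small $t$. By uniqueness for this equation, $p$ is the density of $\bar X_t$, and $\bar C$ is the call surface of $\bar X$. By (8), for small $A_0$ the model lies in $\mathcal M$ and its volatility is within $\lambda$ of $\sigma$.

**Lemma 6.** *Let $\Phi\in C_c^\infty(\Omega)$. Suppose that along a sequence $\delta\to0$,*
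$$S:=G_*(t,x,A^+(t,x))-G_*(t,x,A^-(t,x))-\Phi(t,x)\to0\quad\text{weakly in }L_4(\Omega).$$

**(a)** *If $\Phi=0$, then $\bar V\le V_0+o(\delta)$.*

**(b)** *If $\Phi\le0$ and $\Phi\not\equiv0$, then eventually $\bar V\ge V_0+c\delta$, where $c>0$ does not depend on the choice of $A^\pm$.*

**Proof.** We use the bracket $[w,C]=\partial_tw\,\partial_x^2C+\partial_x^2w\,\partial_tC$, which also underlies Lowther (2008). Write $Iu(t,x)=\int_0^xu(t,z)\,dz$.

*Step 1: threshold rules.* A threshold rule stops at the first of finitely many dates at which $\bar X$ is below a prescribed level, and at $T$ otherwise. The levels may depend on the date and are at most $K$.

The price $\bar V$ is the supremum over these rules. Indeed, $x+f_t(x)$ is nondecreasing. By the comparison theorem for stochastic differential equations and backward induction, so is $x+q(x)$ for each Bermudan continuation value $q$. Hence $\{f_t>q\}$ is an initial interval of $[0,K]$.

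We also admit the rule $\tau^*=\inf\{t:\bar X_t<b(t)\}\wedge T$, which is a decreasing limit of threshold rules. For each of these rules put $\theta(t,x)=\mathbf P\{\tau>t\mid\bar X_t=x\}$. By Lemma 1(b), induction over the dates and passage to the limit, $\theta(t,\cdot)$ is nondecreasing for almost all $t$. So $m=\partial_x\theta$ is a nonnegative measure of mass at most $T$, and for compactly supported $u$,
$$\Big|\iint\theta u\Big|\le2T\|Iu\|_\infty.\tag{9}$$

None of the rules stops in $\Omega'=(0,T)\times(K,\infty)$. Therefore Itô's formula gives
$$\iint\theta\,[w,\bar C]=0\qquad\text{for }w\in C_c^\infty(\Omega').\tag{10}$$
We also apply it to $U$, in its version for weak derivatives (Krylov (1980), Section 2.10). Since $(\bar a-a)\Gamma p=[U,D]$, this yields
$$\mathbf Ef_\tau(\bar X_\tau)-V_0\le\iint\theta\,[U,D],\qquad\text{with equality for }\tau=\tau^*.\tag{11}$$

We shall construct $w\in C_c^\infty(\Omega)$ such that, uniformly in $(t,x)$,
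$$I\big([U,D]+[w,\bar C]\big)=\delta\Phi+o(\delta).\tag{12}$$
Two tools are needed. For slow $u$, repeated integration by parts gives
$$I(ue^{iy^\pm})=-i\delta ue^{iy^\pm}+O(\delta^2/\ell),\tag{13}$$
because the remainder after $N$ integrations is $O((\delta/\ell)^N)$. Further, $\partial_tp=\partial_x^2F$ implies for $H\in C_c^\infty(\Omega')$ that
$$I\Big[\frac{\partial_xH}p,\bar C\Big]=\bar{\mathcal L}H,\qquad\bar{\mathcal L}H:=\partial_tH+F^2\partial_x\Big(\frac{\partial_xH}{pF}\Big).\tag{14}$$
The same holds with $(C_0,a\rho,\rho)$ in place of $(\bar C,F,p)$. We denote the corresponding operator by $\mathcal L$.

*Step 2: removal of the oscillations at scale $\delta$.* We treat the wave $A=A^+$, $y=y^+$. By (8), (13) and $\partial_tU=-a\Gamma$, its contribution to $I[U,D]$ is
$$\delta G+O(\delta^2/\ell),\qquad G=\Gamma A(a\sin y-\nu\cos y).$$
Regard $(t,x,A)$ as parameters and put
$$F_0=a\rho+\nu A\sin y,\qquad p_0=\rho-A\cos y,\qquad\mathcal Kg=-\nu g'+F_0^2\Big(\frac{g'}{p_0F_0}\Big)'.$$
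With $s=\gamma A/\rho$, equation (6) reads $(F_0\kappa)'+\nu\rho\kappa=\nu p_0$. Together with $F_0'=\nu(\rho-p_0)$ this gives $(F_0^2\kappa)'=\nu p_0F_0(1-\kappa)$. Hence $\langle\kappa\,\mathcal Kg\rangle=-\nu\langle g'\rangle=0$ for all periodic $g$.

The operator $\mathcal K$ is elliptic on the circle and its kernel consists of the constants. Since $\langle G\kappa\rangle=G_*$, the Fredholm alternative provides a unique periodic $g$ with
$$\mathcal Kg=G-G_*,\qquad\langle g\rangle=0 .$$
It is smooth in $(t,x,A,y)$ and vanishes for $A=0$.

Let $H^+=-\delta^3g(t,x,A^+(t,x),y^+)$. By (8), on the support of $A^+$ we have $p=p_0+O(\delta/\ell)$ and $\delta\,\partial_xp=p_0'+O(\delta/\ell)$, and likewise for $F$. Thus
$$\bar{\mathcal L}H^+=-\delta(G-G_*)+O(\delta^2/\ell).$$
Define $H^-$ in the same way with $-\nu$ in place of $\nu$. By the symmetry in Lemma 5 this changes the sign of $G_*$. For $w_1=\partial_x(H^++H^-)/p$ we obtain from (14)
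$$I\big([U,D]+[w_1,\bar C]\big)=\delta(\Phi+S)+o(\delta).\tag{15}$$

*Step 3: removal of the oscillations at scale $\ell$.* Let $z$ solve $\mathcal Lz=-S$ in $\Omega$ with zero terminal and lateral values. The operator $\mathcal L$ is uniformly parabolic there, with smooth coefficients independent of $\delta$. We use two standard estimates (Ladyženskaja, Solonnikov and Ural'ceva (1968), Chapters II and IV).

First, $S\mapsto z$ is bounded from $L_4$ to $W_4^{2,1}$, so $S\mapsto(z,\partial_xz)$ is compact from $L_4$ to $C(\overline\Omega)^2$. Hence $z$ and $\partial_xz$ tend to zero uniformly.

Second, $S$ is slow. By the interior Schauder estimates, for each $\alpha\in(0,1)$ we have $\partial_t^i\partial_x^jz=O(\ell^{2-2i-j-\alpha})$ on compact subsets of $\Omega$ whenever $2i+j\ge2$. Choose $\alpha$ with $\omega(1+\alpha)<1$.

Fix $\zeta_1\in C_c^\infty(\Omega)$ equal to one on the supports of the functions $S$, and set $w_2=\delta\,\partial_x(\zeta_1z)/\rho$. Then
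$$I[w_2,C_0]=\delta\,\mathcal L(\zeta_1z)=-\delta S+o(\delta).$$
Both $\partial_tw_2$ and $\partial_x^2w_2$ are $\delta\ell^{-1-\alpha}$ times slow functions. So (8) and (13) give $I[w_2,D]=O(\delta^2\ell^{-1-\alpha})=o(\delta)$. Together with (15), this proves (12) for $w=w_1+w_2$.

*Step 4: conclusion.* By (9), (10) and (12), uniformly over our rules,
$$\iint\theta\,[U,D]=-\delta\int\Phi\,dm+o(\delta).$$
With (11) this proves (a).

For (b) take $\tau=\tau^*$. We must show that $\int|\Phi|\,dm$ is bounded away from zero for small $\delta$, uniformly in $A^\pm$. Otherwise there is a sequence $\delta\to0$, with corresponding amplitudes, along which $m$ converges vaguely on $\Omega'$ to a measure $m_\infty\ge0$ with $\int|\Phi|\,dm_\infty=0$.

For fixed $H\in C_c^\infty(\Omega')$, use (10) with $w=\partial_xH/\rho$. By (13) and (14) this gives $\int\mathcal LH\,dm=O(\delta)$. So $m_\infty$ solves the forward equation $\mathcal L^*m_\infty=0$ on $\Omega'$ and is therefore a smooth function.

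At times before $\Omega$ the model is Black–Scholes and $\theta$ does not depend on $\delta$. There $\theta(t,x)$ is the probability that a Brownian bridge from $\log x_0$ to $\log x$ stays above $\log b$. It is less than one, and it tends to one as $x\to\infty$. So $m_\infty$ does not vanish identically at these times. By the strong maximum principle $m_\infty>0$ on $\Omega$, which is a contradiction. □

### 4.4 Proof of Theorem 2

Take $M=2$, $\omega=1/2$ and $\delta=\sqrt\epsilon$. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta\not\equiv0$. Let $A^+=A_0\zeta$, $A^-=0$ and $\Phi=G_*(t,x,A_0\zeta)$. Then $S=0$ and $\|D\|_\infty\le\epsilon$. By Lemma 5 and (7), $G_*<0$ for $0<A\le A_0$. Now apply Lemma 6(b). □

### 4.5 Proof of Theorem 3

**(a)** Write $h=h_n$ and split each cell into five strips of equal strike width. Since $nh^3/\log n\to\infty$, Chernoff's bound shows that with probability tending to one every strip contains a number of points $(t_i,k_i)$ of exact order $nh^3$. We work on this event.

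Because $\Delta_n\le h^2=o(h)$, the observed points originating from the second and fourth strips remain in the cell, and these two groups remain at distance at least $ch$. The cell contains $O(nh^3)$ observed points in total. So the observed strikes in it have empirical variance at least $ch^2$. Therefore the fit at any point of the cell is a linear combination of the responses with weights $O(1/(nh^3))$, and it reproduces affine functions.

As $C$ is 1-Lipschitz in $k$,
$$\big|\bar Y_i-C_0(t_i,\bar k_i)-D(t_i,\bar k_i)-N_i\big|\le\Delta_n .$$
On each cell, $D$ is within $O(h^2)$ of an affine function of the strike. Given the design and the $\bar k_i$, the contribution of the $N_i$ is centered normal with variance $O(1/(nh^3))$. Its modulus is largest at one of the two extreme strikes of the cell. A union bound gives, with probability tending to one uniformly,
$$\|C_n-C\|_\infty\le c\Big(h^2+\Delta_n+\sqrt{\frac{\log n}{nh^3}}\Big)\le ch^2 .$$
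The surface of the fitted model is within $2\|C_n-C\|_\infty+h^2$ of $C$. Theorem 1 completes the proof of (a).

**(b)** It suffices to treat the two terms separately. For $\sqrt{\Delta_n}$, take the model of Theorem 2 with $\epsilon=\Delta_n$, and the errors $\bar k_i=k_i$, $\bar Y_i=Y_i-D(t_i,k_i)$. The data have the same law as unperturbed data from the reference model, while the prices differ by at least $c\sqrt{\Delta_n}$.

For the other term no additional errors are needed. We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Set
$$\ell=n^{-1/7},\qquad\delta=n^{-1/7-\eta},$$
and choose an even $M$ with $2\eta M>3/7$. Let $\pi_1$ and $\pi_0$ give mass $2^{1-M}\binom Mi$ to the points $i/M$, $0\le i\le M$, with $i$ even and odd, respectively. Integration against $\pi_1-\pi_0$ is a positive multiple of an $M$-th difference. So the two laws have the same moments up to order $M-1$.

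Take $\zeta$ as in Section 4.4, and $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$ and $\chi\not\equiv0$. Divide the plane into blocks of size $\ell^2\times\ell$, indexed by $j\in\mathbb Z^2$. Independently for each block, draw a uniform sign $\varepsilon_j$ and an amplitude $\xi_j$:

- under prior 0, $\xi_j$ has law $\pi_0$ for either sign;
- under prior 1, $\xi_j$ has law $\pi_1$ if $\varepsilon_j=+$, and law $\pi_0$ otherwise.

Use the model of Section 4.3 with
$$A^\pm(t,x)=A_0\,\zeta(t,x)\sum_{j:\,\varepsilon_j=\pm}\xi_j\,\chi\Big(\frac t{\ell^2}-j_1,\frac x\ell-j_2\Big).$$

*The prices are separated.* Take $\Phi=0$ under prior 0. Under prior 1 take
$$\Phi(t,x)=\frac12\int_{(0,1)^2}\int G_*\big(t,x,A_0\zeta(t,x)\,\xi\,\chi(u)\big)\,(\pi_1-\pi_0)(d\xi)\,du .$$
By (7), this function is nonpositive, and it is negative where $\zeta>0$.

For $\varphi\in C(\overline\Omega)$, the integral $\iint\varphi S$ is a sum of $O(\ell^{-3})$ independent terms of size $O(\ell^3)$. Its expectation is a Riemann sum error and tends to zero. Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable dense set of functions $\varphi$. Since $S$ is bounded, this shows that almost surely $S\to0$ weakly. By Lemma 6, with probability tending to one,
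$$\bar V\le V_0+c\delta/2\ \text{ under prior 0},\qquad\bar V\ge V_0+c\delta\ \text{ under prior 1},\tag{16}$$
with the same constant $c$.

*The data are indistinguishable.* Condition on the design and the signs, which have the same law under both priors. With probability tending to one, each block contains at most $cn\ell^3$ design points. The blocks are independent. The data in block $j$ have a sufficient statistic with law $N(s_j\xi_j,1)$, where
$$s_j^2\le cn\ell^3\delta^4=cn^{-4\eta}.$$
Expand the densities of the two mixtures with respect to $N(0,1)$ in Hermite polynomials. The terms of order below $M$ cancel, and the other moments differ by at most one. So the total variation distance in block $j$ is at most
$$\frac12\Big(\sum_{i\ge M}\frac{s_j^{2i}}{i!}\Big)^{1/2}\le cn^{-2\eta M}.$$
There are $O(n^{3/7})$ relevant blocks. Hence the total variation distance between the laws of the data under the two priors tends to zero.

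Given any estimate $V_n$, consider the test which decides for prior 1 if $V_n>V_0+3c\delta/4$, with $c$ from (16). Its two error probabilities sum to at least $1-o(1)$. By (16), under one of the priors $V_n$ misses the price by at least $c\delta/4$ with probability at least $1/2-o(1)$. □

## References

[1] Achdou, Y. (2005). *An inverse problem for a parabolic variational inequality arising in volatility calibration with American options.* SIAM J. Control Optim. **43**, pp. 1583-1615.

[2] Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures.* North-Holland.

[3] Cai, T. T. and Low, M. G. (2011). *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.* Annals of Statistics **39**, pp. 1012-1041.

[4] Dupire, B. (1994). *Pricing with a smile.* Risk **7**, pp. 18-20.

[5] Egger, H. and Engl, H. W. (2005). *Tikhonov regularization applied to the inverse problem of option pricing: convergence analysis and rates.* Inverse Problems **21**, pp. 1027-1045.

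[6] Ekström, E. (2004). *Properties of American option prices.* Stochastic Process. Appl. **114**, pp. 265-278.

[7] Fromkorth, A. and Kohler, M. (2009). *Analysis of least squares regression estimates in case of additional errors in the variables.* Preprint, Technische Universität Darmstadt.

[8] Guo, X., Tran, H. V. and Yu, Y. (2020). *Remarks on optimal rates of convergence in periodic homogenization of linear elliptic equations in non-divergence form.* Partial Differ. Equ. Appl. **1**, No. 15.

[9] Hirsch, F., Profeta, C., Roynette, B. and Yor, M. (2011). *Peacocks and Associated Martingales, with Explicit Constructions.* Springer.

[10] Hobson, D. (1998). *Volatility misspecification, option pricing and superreplication via coupling.* Ann. Appl. Probab. **8**, pp. 193-205.

[11] Hobson, D. and Neuberger, A. (2017). *Model uncertainty and the pricing of American options.* Finance and Stochastics **21**, pp. 285-329.

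[12] Jaillet, P., Lamberton, D. and Lapeyre, B. (1990). *Variational inequalities and the pricing of American options.* Acta Appl. Math. **21**, pp. 263-289.

[13] Karatzas, I. and Shreve, S. E. (1998). *Methods of Mathematical Finance.* Springer.

[14] Karlin, S. and McGregor, J. (1959). *Coincidence probabilities.* Pacific J. Math. **9**, pp. 1141-1164.

[15] Krylov, N. V. (1980). *Controlled Diffusion Processes.* Springer.

[16] Ladyženskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society.

[17] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). *On estimation of the $L_r$ norm of a regression function.* Probab. Theory Related Fields **113**, pp. 221-253.

[18] Lowther, G. (2008). *Fitting martingales to given marginals.* arXiv:0808.2319.
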